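# Aligning Embeddings by Convex Relaxation: Exact Asymptotics and Constant-Noise Recovery for the Ping-Pong Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to match two point clouds that differ by a rotation, a relabeling and noise is to solve a convex relaxation over bistochastic matrices, then alternate between an SVD and a linear assignment. In the planted Gaussian model with $n$ points in $\mathbb R^d$, this Ping-Pong algorithm was only known to work for noise $\sigma$ polynomially small in $n$.

We determine the solution of the relaxation to first order when the covariance has a simple spectrum; eigenvalue gaps $\gg d/\sqrt n$ suffice. For $\log n\ll d\le n^{1/5}$ and any fixed $\sigma$, the solution puts an explicit, vanishing weight of order $\sqrt{\log n/d}$ on the true pairs. This weight nevertheless dominates almost every row, and two rounds of Ping-Pong recover the matching exactly. For $1\ll d\ll\log n$ we compute the limiting errors in closed form. For isotropic data we prove recovery in transport cost when $\sigma^2d\min(d,\log n)\to0$, and exact recovery if also $d\gg\log n$. The proofs rest on a sharp description of how a bistochastic matrix can act on a random subspace.

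## 1 Introduction

Unsupervised word translation and point cloud registration both ask for a rotation and a relabeling that bring one set of vectors onto another. This is the Procrustes-Wasserstein (PW) problem. It is not convex, so local search needs a good starting point. Grave et al. [2019] proposed to obtain one from a convex relaxation of graph matching, applied to the two Gram matrices.

Even et al. [2024] followed this relaxation with exact alternating minimization, named the result the Ping-Pong algorithm, and studied it in a planted model. Their experiments are run at constant noise, but their guarantee covers a single Frank-Wolfe step and requires $\sigma\le n^{-c}$. They identify two obstacles to a better theorem: understanding the minimizer of the relaxation, and controlling the alternating steps. This paper addresses both.

Let $x_i,z_i$, $i\in[n]$, be i.i.d. $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$. For an unknown orthogonal matrix $Q^\star$ and permutation $\pi^\star$, we observe $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$, where

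$$y_i=\frac{Q^\star(x_{\pi^\star(i)}+\sigma z_i)}{\sqrt{1+\sigma^2}}.\tag{1}$$

For $\Sigma=I_d$ this is the model of Even et al. [2024], with $Y$ rescaled so that both clouds have the same variance. The *relaxed quadratic assignment problem* is

$$\min_{P\in\mathcal D_n}f(P),\qquad f(P)=\|X^\top XP-PY^\top Y\|_F^2,\tag{2}$$

where $\mathcal D_n$ is the set of bistochastic matrices. Put $\mathcal E(P,Q)=\frac1n\operatorname{Tr}(QXPY^\top)$. Starting from a solution $P_0$ of (2), Ping-Pong computes

$$Q_{k+1}\in\operatorname*{arg\,max}_{Q\in\mathcal O(d)}\mathcal E(P_k,Q)\quad\text{(Ping)},\qquad P_{k+1}\in\operatorname*{arg\,max}_{P\in\mathcal S_n}\mathcal E(P,Q_{k+1})\quad\text{(Pong)}.\tag{3}$$

We prove three results on this algorithm.

- (i) For $d\gg\log n$ and $\Sigma$ with simple spectrum, we find the weight that $P_0$ gives to the true pairs, with its exact constant, at every bounded noise level. Rounding $P_0$ recovers almost all of $\pi^\star$, and two rounds of (3) recover all of it.
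- (ii) For $1\ll d\ll\log n$ and the same covariances, we compute the limits of the rotation error and the transport cost. Both beat random guessing at every fixed $\sigma$. No fixed number of further rounds improves them.
- (iii) For $\Sigma=I_d$, we replace the condition $\sigma\le n^{-c}$ by $\sigma^2d\min(d,\log n)\to0$. In high dimensions we show that $P_0$ moves away from the planted permutation at $\sigma=d^{-1/2}$, up to a factor $\sqrt{\log n}$.

### 1.1 Discussion and related work

*Other algorithms for PW.* Wang et al. [2022] found the informational thresholds for the overlap when $d\ll\log n$, and Gong and Li [2024] nearly attained them with the Umeyama algorithm. For $d\ge\operatorname{polylog}n$, Niu et al. [2026] obtain exact recovery above a constant correlation by counting trees. Huang et al. [2026] reach every fixed correlation for spherical geometric graphs with seeded path counts. In the isotropic case these methods tolerate more noise than we can prove for Ping-Pong. They do not analyze (2) or (3).

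*The convex relaxation.* Aflalo et al. [2015] proved that the bistochastic relaxation is exact, and stable under very small noise, for graphs with a simple spectrum and no eigenvector orthogonal to $\mathbf 1$. Our assumption on $\Sigma$ is in the same spirit, as is that of Dym and Lipman [2017] for a semidefinite relaxation of PW. On correlated Bernoulli graphs the relaxation is not exact [Lyzinski et al., 2016].

For correlated GOE matrices, the minimizer is close to the planted permutation when $\sigma\ll n^{-1/2}/\log^4n$ [Massoulié et al., 2026], and far from it when $\sigma\ge n^{-1/2+\delta}$ [Varma et al., 2025]. Rounding works empirically well past this point. Fan et al. [2023] explain this for a regularized program without positivity constraints, by proving that the true pairs carry the largest entries. Massoulié et al. [2026] leave such *diagonal dominance* open for the unregularized minimizer. Theorem 1 proves it, in almost every row and at any constant noise, for the Gram matrices of model (1). It does not settle the GOE case.

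| Reference | Setting | Noise | Conclusion |
|---|---|---|---|
| Even et al. [2024] | $\Sigma=I_d$, high dimension, one step | $\sigma\le n^{-c}$ | almost exact recovery |
| Massoulié et al. [2026] | GOE matrices | $\sigma\ll n^{-1/2}/\log^4n$ | almost exact recovery |
| Theorem 1 | simple spectrum, $d\gg\log n$ | any bounded $\sigma$ | asymptotics of $P_0$; exact recovery |
| Theorem 2 | simple spectrum, $1\ll d\ll\log n$ | any fixed $\sigma$ | limits of both errors |
| Theorem 3 | $\Sigma=I_d$ | $\sigma^2d\min(d,\log n)\ll1$ | vanishing errors; exact if $d\gg\log n$ |

*Table 1: Guarantees for methods based on the bistochastic relaxation. Our results assume $d\le n^{1/5}$.*

### 1.2 Problem setting and metrics of performance

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\mathcal S_n$ for the permutation matrices and $\mathcal O(d)$ for the orthogonal group. We set

$$u=\mathbf 1/\sqrt n,\quad J=uu^\top,\quad \rho=(1+\sigma^2)^{-1/2},\quad L=\log(n/d),\quad m_p=\tfrac1d\operatorname{Tr}\Sigma^p .$$

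The letters $A$ and $\xi$ denote positive constants that may change from line to line. Limits are taken as $n\to\infty$, and w.h.p. means with probability tending to one. For random quantities, $O(\cdot)$ and $o(\cdot)$ hold in probability.

*Problem setting.* The parameters $d,\sigma,\Sigma$ may depend on $n$. Throughout, $d\le n^{1/5}$, the noise $\sigma>0$ is bounded, and the eigenvalues $\lambda_k$ of $\Sigma$ lie in a fixed interval $[1/\kappa,\kappa]$. We call $\Sigma$ *separated* if

$$\min_{k\ne l}|\lambda_k-\lambda_l|\gg d/\sqrt n .$$

A *relaxed solution* is any $P_0\in\mathcal D_n$ with $f(P_0)\le\min_{\mathcal D_n}f+\sqrt n$. All statements hold uniformly over relaxed solutions and over the choice of maximizers in (3).

*Performance metrics.* Let $P^\star\in\mathcal S_n$ be such that $XP^\star$ has columns $x_{\pi^\star(i)}$. We use the three metrics of Even et al. [2024]:

$$\operatorname{ov}(P,P^\star)=\tfrac1n\langle P,P^\star\rangle,\qquad c^2(P,P^\star)=\tfrac1n\|X(P-P^\star)\|_F^2,\qquad \ell^2(Q,Q^\star)=\|Q-Q^\star\|_F^2 .$$

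**Remark 1.** Since $d^2/\sqrt n\to0$, every admissible covariance, including $I_d$, is within $o(1)$ of a separated one in operator norm. For separated $\Sigma$ one could also initialize by aligning principal axes. The difficulty treated here is specific to the relaxation: at constant noise $f(P^\star)\asymp n^2d$, whereas the uninformative matrix $J$ has $f(J)=O(nd)$.

*Organization.* Section 2 states the results and the two lemmas behind them. Section 3 covers the Frank-Wolfe and alternating phases. The proofs are in the appendices.

## 2 Main results

### 2.1 High dimensions

**Theorem 1.** *Let $\Sigma$ be separated and $d\gg\log n$. Define*

$$\varepsilon_n=\frac1{1+\sigma\sqrt{\vartheta\,d/\log(n/d)}},\qquad \vartheta=\frac{1+2\sigma^2(3+\sigma^2)\,m_4/m_2^2}{1+\sigma^2}.$$

*(a) Every relaxed solution satisfies*

$$\frac1n\sum_{i=1}^n\max_{j}\big|(P_0-\varepsilon_nP^\star)_{ij}\big|=o(\varepsilon_n).$$

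*(b) W.h.p., $P_k=P^\star$ for every $k\ge2$.*

Part (a) gives $\operatorname{ov}(P_0,P^\star)=(1+o(1))\varepsilon_n$. At $\sigma=s\sqrt{L/d}$ the overlap therefore tends to $1/(1+s)$, and beyond this scale it vanishes.

Rounding is unaffected by that transition. By Markov's inequality, the largest entry is the true one in all but $o(n)$ rows. Also, $\frac1n\langle P_0,P\rangle=\varepsilon_n(\operatorname{ov}(P,P^\star)+o(1))$ uniformly over $P\in\mathcal S_n$, so the projection of $P_0$ on $\mathcal S_n$ has overlap $1-o(1)$.

### 2.2 Low dimensions

Here the relevant metrics are $\ell^2$ and $c^2$. Random guesses give $2d$ and about $2\operatorname{Tr}\Sigma$, respectively.

**Theorem 2.** *Let $\Sigma$ be separated, $\sigma$ fixed and $1\ll d\ll\log n$. For every fixed $k\ge1$, in probability,*

$$\frac{\ell^2(Q_k,Q^\star)}{2d}\to\frac2\pi\arctan\sigma,\qquad \frac{c^2(P_k,P^\star)}{2\operatorname{Tr}\Sigma}\to1-\frac{2\rho}\pi\arcsin\rho .$$

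Both limits lie strictly between $0$ and $1$, and neither depends on $k$. Even et al. [2024] raise the question of whether (3) is a contraction. In this regime it does not reduce the error by any fixed factor.

### 2.3 The isotropic model

**Theorem 3.** *Let $\Sigma=I_d$.*

*(a) If $\sigma^2d\min(d,\log n)\to0$, then $\ell^2(Q_1,Q^\star)=o(d)$ and $c^2(P_1,P^\star)=o(d)$. If also $d\gg\log n$, then $\operatorname{ov}(P_0,P^\star)=1-o(1)$, and w.h.p. $P_k=P^\star$ for all $k\ge2$.*

*(b) If $\sigma^2d\gg\log n$, then $\operatorname{ov}(P_0,P^\star)=o(1)$.*

For fixed $d$, the noise may thus vanish arbitrarily slowly. For polylogarithmic $d$, it may be inverse polylogarithmic.

### 2.4 From bistochastic matrices to small matrices and back

By equivariance, we assume from now on that $Q^\star=I$, $P^\star=I$ and $\Sigma$ is diagonal with decreasing entries. For $P\in\mathcal D_n$ put

$$\varepsilon_P=\tfrac1n\operatorname{Tr}P,\qquad\Delta_P=P-\varepsilon_PI .$$

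Let $Z_c\in\mathbb R^{2d\times n}$ stack the centered data $X(I-J)$ and $Y(I-J)$. Let $W=(Z_cZ_c^\top)^{-1/2}Z_c$, so that $\Pi=W^\top W$ is the projector on their joint row space. Let $\mathcal F$ be generated by $Xu$, $Yu$ and $Z_cZ_c^\top$. We call a matrix $M=W^\top M_0W$ *adapted* if $M_0$ is $\mathcal F$-measurable.

**Lemma 1 (Compression).** *Let $\nu\in(0,1]$ and $t\in[1,\sqrt{2\log n}]$ be deterministic. W.h.p., every $P\in\mathcal D_n$ with $\|\Delta_P\|_F^2\le\nu^2n$ satisfies*

$$\|\Pi\Delta_P\Pi\|_F\le(1-\varepsilon_P+\nu)\,t+A\nu\big(ne^{-t^2/2}/t^3\big)^{1/2}+A .$$

Since $\|\Delta_P\|_F^2\le n$ always holds, taking $\nu=1$ and $t=\sqrt{2\log n}$ gives, w.h.p.,

$$\|\Pi\Delta_P\Pi\|_F\le3\sqrt{\log n}\quad\text{for all }P\in\mathcal D_n.\tag{4}$$

**Lemma 2 (Dilation).** *Fix $\delta\in(0,1)$. Let $M$ be adapted, with $\|M\|_{\rm op}\|M\|_F=o(\sqrt{\log n})$ and, w.h.p.,*

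$$\|M\|_F+\|M\|_{\rm op}\sqrt{2\log n}\le(1-\delta)\sqrt{2L}.$$

*Then w.h.p., for every $\varepsilon\in[n^{-1/2},1]$, there is $P\in\mathcal D_n$ with $P\Pi=\Pi P=\varepsilon\Pi+(1-\varepsilon)M$.*

In the setting of Theorem 1 the two lemmas match. They replace the $n^2$ positivity constraints by a single Frobenius ball, with center $\varepsilon\Pi$ and radius $(1-\varepsilon)\sqrt{2L}$. The scale $\sqrt{\log(n/d)}$ is familiar as the inradius of a Gaussian polytope [Gluskin, 1989].

At constant noise, the objective turns out to be asymptotically linear on the relevant section of these balls. We can then compute the optimum, which gives $\varepsilon_n$. To control individual rows, we show that any other entry of size $\varepsilon_n$ would waste a constant fraction of the radius.

## 3 Computational aspects

### 3.1 Computing a relaxed solution

Ping-Pong runs Frank-Wolfe on (2) from $J$, with step sizes $1/(k+2)$. Each step is a linear assignment.

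**Proposition 1.** *W.h.p., after any number $T\ge n^2$ of Frank-Wolfe steps, the iterate is a relaxed solution.*

Our theorems therefore apply to an algorithm that runs in time $O(n^5)$, with an exponent independent of the noise.

### 3.2 Guarantees for the alternating steps

In high dimensions, any constant correlation with $Q^\star=I$ is enough, even if $Q_1$ depends on the data. The first step of the proof is a version of the "Ace" proposition in the appendix of Even et al. [2024].

**Proposition 2.** *Let $d\gg\log n$ and fix $\eta>0$. W.h.p., for every $Q_1\in\mathcal O(d)$ with $\operatorname{Tr}(Q_1\Sigma)\ge\eta d$, the iterates (3) satisfy $P_k=I$ for all $k\ge2$.*

## Conclusion

For separated covariances and $d\gg\log n$, the relaxed solution has vanishing overlap with the truth at constant noise, yet it identifies almost every pair, and Ping-Pong then recovers all of them. In low dimensions the first round already fixes the error. For exactly isotropic data we do not reach constant noise. Theorem 3(b) shows that $P_0$ is far from $P^\star$ when $\sigma^2d\gg\log n$, but the noise level at which Ping-Pong itself fails remains open.

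## A Useful results

We freely use Bernstein's inequality, concentration of Lipschitz functions on Gaussian space and on $SO(n)$, and the usual bounds on singular values of Gaussian matrices [Vershynin, 2018].

### A.1 A Gaussian representation

The law of $(X,Y)$ is invariant under right multiplication by orthogonal matrices fixing $u$. Hence the rows of $W$ form a uniform orthonormal frame of $u^\perp$, independent of $\mathcal F$. On a larger probability space we may write

$$W=\big(G(I-J)G^\top\big)^{-1/2}G(I-J),$$

where $G=(g_1,\dots,g_n)\in\mathbb R^{2d\times n}$ is standard Gaussian and independent of $\mathcal F$.

Put $\tilde g=(1,g)$, $\tilde G=(\tilde g_1,\dots,\tilde g_n)$ and $\bar d=d+\log n$. Let $W_i$ be the $i$-th column of $W$. W.h.p.,

$$\Big\|\tfrac1n\tilde G\tilde G^\top-I\Big\|_{\rm op}\le A\sqrt{\bar d/n},\qquad\max_i|g_i|\le A\sqrt{\bar d},\qquad\max_i|\sqrt nW_i-g_i|\le A\bar d/\sqrt n.\tag{5}$$

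The third bound follows from the first two. On this event, for every $B$ with $\|B\|_{\rm op}\le1$,

$$\max_{i,j}|nW_i^\top BW_j-g_i^\top Bg_j|\le A\bar d^{3/2}/\sqrt n\le An^{-1/5}.\tag{6}$$

### A.2 The objective in singular coordinates

Write the singular value decompositions

$$X(I-J)=\sqrt n\,E\Lambda^{1/2}U,\qquad Y(I-J)=\sqrt n\,E'\Lambda'^{1/2}V .$$

The centered sample covariances are $\hat\Sigma_X=E\Lambda E^\top$ and $\hat\Sigma_Y=E'\Lambda'E'^\top$, with decreasing eigenvalues $\hat\lambda_k$ and $\hat\lambda'_k$. We choose signs so that $E,E'$ have nonnegative diagonals. Both $U$ and $V$ are $\mathcal F$-measurable matrices times $W$. Define

$$a=\Lambda^{1/2}E^\top Xu,\qquad b=\Lambda'^{1/2}E'^\top Yu,\qquad\Gamma=UV^\top,$$

$$\Pi_X=U^\top U,\qquad\Pi_Y=V^\top V,\qquad N=\Pi_X(I-\Pi_Y)+(I-\Pi_X)\Pi_Y .$$

The matrix $N$ is adapted, $UNV^\top=0$, and $\operatorname{Tr}N=\|N\|_F^2=2(d-\|\Gamma\|_F^2)$.

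All sample covariances and cross-covariances are within $O(\sqrt{d/n})$ of their population values in operator norm. Only the noise contributes to $V(I-\Pi_X)$, so the singular values of this matrix are all $(1+o(1))\sigma\rho$. Therefore

$$|a|^2+|b|^2=O(d),\quad\|\Gamma-\rho E^\top E'\|_F=O(d/\sqrt n),\quad\|N\|_F^2=(2+o(1))\sigma^2\rho^2d,\quad\|N\|_{\rm op}=O(\sigma).\tag{7}$$

For $P\in\mathcal D_n$ let $C_P=UPV^\top$, $R_P=UP(I-\Pi_Y)$ and $R'_P=VP^\top(I-\Pi_X)$. Then $\|C_P\|_{\rm op}\le1$ and

$$\tfrac1nXPY^\top=\tfrac1nXJY^\top+E\Lambda^{1/2}C_P\Lambda'^{1/2}E'^\top,\qquad\big\|\tfrac1nXJY^\top\big\|_F=O(d/n).\tag{8}$$

**Lemma 3.** *For $P\in\mathcal D_n$,*

$$f(P)=\big(|Xu|^2-|Yu|^2\big)^2+n\big(\Phi(C_P)+\mathcal R(P)\big),$$

*where*

$$\Phi(C)=|C^\top a-b|^2+|Cb-a|^2+n\|\Lambda C-C\Lambda'\|_F^2,$$

$$\mathcal R(P)=|R_P^\top a|^2+|R_P'^\top b|^2+n\|\Lambda R_P\|_F^2+n\|\Lambda'R'_P\|_F^2 .$$

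*Proof.* We have $X^\top X=|Xu|^2J+\sqrt n(ua^\top U+U^\top au^\top)+nU^\top\Lambda U$, and similarly for $Y$. Since $Pu=P^\top u=u$, the matrix $X^\top XP-PY^\top Y$ is the sum of four orthogonal blocks:

$$(|Xu|^2-|Yu|^2)J,\qquad\sqrt n\,u(a^\top UP-b^\top V),$$

$$\sqrt n(U^\top a-PV^\top b)u^\top,\qquad n(U^\top\Lambda UP-PV^\top\Lambda'V).$$

Substitute $UP=C_PV+R_P$ and $PV^\top=U^\top C_P+R_P'^\top$. The resulting terms are orthogonal because $R_PV^\top=R'_PU^\top=0$. ∎

Lemma 2 will be used as follows. Given an $\mathcal F$-measurable pair $(C',\varepsilon')$ with $\varepsilon'\in[n^{-1/2},1)$, set

$$M=\frac{U^\top(C'-\varepsilon'\Gamma)V-\varepsilon'N}{1-\varepsilon'}.\tag{9}$$

Call the pair *feasible* if $M$ meets the hypotheses of Lemma 2 for some fixed $\delta$. The matrix $P$ provided by that lemma satisfies $UP=C'V$ and $PV^\top=U^\top C'$. Thus $C_P=C'$ and $\mathcal R(P)=0$, and every relaxed solution obeys

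$$\Phi(C_{P_0})\le\Phi(C')+n^{-1/2}.\tag{10}$$

Except in Appendices B and C, the symbols $\varepsilon,\Delta,C,R,R'$ without subscript refer to a relaxed solution $P_0$.

**Lemma 4.** *For any $\Sigma$, the following hold w.h.p.*

*(i) $\|R\|_F+\|R'\|_F=o(1)$ and $\|C-\varepsilon\Gamma\|_F\le3\sqrt{\log n}$.*

*(ii) $\langle N,P_0\rangle=o(\|N\|_F)$, and so $\langle N,\Pi\Delta\Pi\rangle=-\varepsilon\|N\|_F^2+o(\|N\|_F)$.*

*(iii) If $d\gg\log n$, then $\|\Delta\|_F^2\le An\log n/d$ and $\|\Pi\Delta\Pi\|_F\le(1-\varepsilon+o(1))\sqrt{2L}$.*

*Proof.* Comparison with $J$ gives $\mathcal R(P_0)\le\Phi(0)+1=O(d)$, hence $\|R\|_F+\|R'\|_F=O(\sqrt{d/n})$. Since $C-\varepsilon\Gamma=U\Delta V^\top$, the rest of (i) follows from (4). Part (ii) follows from $\langle N,P_0\rangle=\langle N,U^\top R+R'^\top V\rangle$ and $\operatorname{Tr}N=\|N\|_F^2$.

For (iii) we use Theorem 1 of Raskutti et al. [2010]. For a standard Gaussian $d\times n$ matrix $G'$, with probability at least $1-Ae^{-\xi d}$,

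$$|G'v|\ge\tfrac14\sqrt d\,|v|-9\sqrt{\log n}\,\|v\|_1\quad\text{for all }v\in\mathbb R^n .$$

Write $V=BW$, take $G'=BG$, and apply this to each row of $\Delta$. These rows have $\ell^1$ norm at most $2$, so (5) gives

$$\tfrac dn\|\Delta\|_F^2\le A\|\Delta V^\top\|_F^2+A\log n .$$

By (4), $\|\Delta V^\top\|_F\le\|\Pi\Delta\Pi\|_F+\|R'\|_F\le4\sqrt{\log n}$. This proves the first bound. The second is Lemma 1 with $\nu^2=A\log n/d$ and $t=\sqrt{2L}$, for which $ne^{-t^2/2}=d$. ∎

### A.3 Separated spectra

In this subsection $\Sigma$ is separated and $d\to\infty$. Let $\alpha=\Sigma^{-1/2}Xu$ and $\beta=\Sigma^{-1/2}Yu$. The pairs $(\alpha_k,\beta_k)$ are i.i.d. standard Gaussian pairs with correlation $\rho$, independent of the centered data. Define

$$w_k=a_kb_k,\qquad h_k=a_k^2+b_k^2+n(\hat\lambda_k-\hat\lambda'_k)^2,\qquad\Psi(c)=\sum_k\big(h_kc_k^2-4w_kc_k\big).$$

Then $\Phi(\operatorname{diag}c)=\Phi(0)+\Psi(c)$ for every $c\in\mathbb R^d$. From here on, $c$ denotes the diagonal of $C$, and $C^o=C-\operatorname{diag}c$.

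**Lemma 5.**

*(i) The quantities $\|E-I\|_F$, $\|E'-I\|_F$, $\|\Gamma-\rho I\|_F$, $|a-\Sigma\alpha|$ and $|b-\Sigma\beta|$ are $o(1)$.*

*(ii) We have $\frac1d\sum_k(w_k^4+h_k^2)=O(1)$ and*

$$\tfrac1d\textstyle\sum_kw_k=\rho m_2+o(1),\quad\tfrac1d\sum_kw_k^2=(1+2\rho^2)m_4+o(1),\quad\tfrac1d\sum_kh_k=2m_2+O(\sigma^2)+o(1).$$

*(iii) $\Phi(C)\ge\Phi(0)+\Psi(c)+\|C^o\|_F^2-O(1)$.*

*Proof.* By the Davis-Kahan theorem, all columns of $E-I$ and $E'-I$ have norm $o(d^{-1/2})$, uniformly. With (7) this gives the first three bounds in (i). Next, $a-\Sigma\alpha=(\Lambda^{1/2}E^\top\Sigma^{1/2}-\Sigma)\alpha$, where the matrix is independent of $\alpha$ and has Frobenius norm $o(1)$. The same argument applies to $b$.

The identity $(\hat\lambda_k-\lambda_k)E_{kk}=((\hat\Sigma_X-\Sigma)E)_{kk}$ and its analogue for $Y$ give, uniformly in $k$,

$$\sqrt n(\hat\lambda_k-\hat\lambda_k')=\sqrt n(\hat\Sigma_X-\hat\Sigma_Y)_{kk}+o(1).$$

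The main term has fourth moment $O(\sigma^4)$. Part (ii) now follows from (i) and the law of large numbers.

By Weyl's inequality, $n(\hat\lambda_k-\hat\lambda'_l)^2\ge2d^2$ for all $k\ne l$, w.h.p. Expanding the first two terms of $\Phi$ around $\operatorname{diag}c$ and using $|c_k|\le1$, we get

$$\Phi(C)\ge\Phi(\operatorname{diag}c)-O(d)\|C^o\|_F+2d^2\|C^o\|_F^2 .$$

This implies (iii). ∎

**Lemma 6.** *Suppose $\|C/r-\operatorname{diag}\omega\|_F^2=o(d)$ for some $r\ge1/d$ and $\omega\in\mathbb R^d$. Suppose also that $\#\{k:|\omega_k|\le\eta_n\}=o(d)$ whenever $\eta_n\to0$. Then $\|Q_1-S\|_F^2=o(d)$, where $S=\operatorname{diag}(\operatorname{sign}\omega_k)$.*

*Proof.* Put $\tilde Q=E'^\top QE$. By (8), uniformly in $Q\in\mathcal O(d)$,

$$\mathcal E(P_0,Q)/r=\sum_k(\hat\lambda_k\hat\lambda'_k)^{1/2}\omega_k\tilde Q_{kk}+o(d).$$

Comparing $Q_1$ with $E'SE^\top$ gives $\sum_k|\omega_k|\,(1-S_{kk}(\tilde Q_1)_{kk})=o(d)$. Each bracket lies in $[0,2]$, and few $|\omega_k|$ are small, so the brackets sum to $o(d)$. That sum equals $\frac12\|\tilde Q_1-S\|_F^2$. Lemma 5(i) concludes. ∎

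## B Proofs of Lemmas 1 and 2

These proofs use only Appendix A.1.

### B.1 Proof of Lemma 1

***Step 1: one direction.*** Fix $\Theta_0\in\mathbb R^{2d\times2d}$ with $\|\Theta_0\|_F=1$. Let

$$\varphi(W)=\max_P\big[\langle\Theta_0,W\Delta_PW^\top\rangle-(1-\varepsilon_P+\nu)t\big],$$

where $P$ ranges over the deterministic set in the statement.

Put $q_{ij}=g_i^\top\Theta_0g_j$ and $r_i=|\Theta_0^\top g_i|$. By (6), the inner product above equals $\frac1n\sum_{i,j}(\Delta_P)_{ij}q_{ij}+o(1)$. Since $\operatorname{Tr}\Delta_P=0$, Cauchy-Schwarz bounds this sum by

$$\frac1n\sum_i|q_{ii}-\operatorname{Tr}\Theta_0|+\frac tn\sum_i(1-P_{ii})r_i+\nu\Big(\frac1n\sum_{i\ne j}(q_{ij}-tr_i)_+^2\Big)^{1/2}.$$

The first term has mean at most $\sqrt2$. The second is at most $(1-\varepsilon_P+\nu)t\,\|G\|_{\rm op}/\sqrt n=(1-\varepsilon_P+\nu)t+o(1)$. For the third, $q_{ij}$ is $\mathcal N(0,r_i^2)$ given $g_i$, and a standard Gaussian $z$ satisfies

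$$\mathbb E(z-t)_+^2\le e^{-t^2/2}/t^3.\tag{11}$$

By Markov's inequality, the median of $\varphi$ is at most $A\nu(ne^{-t^2/2}/t^3)^{1/2}+A$, uniformly in $\Theta_0$.

***Step 2: all directions.*** Since $\|\Delta_P\|_{\rm op}\le2$, the function $\varphi$ is $4$-Lipschitz in $W$ for the Frobenius norm. By concentration on $SO(n-1)$, it exceeds its median by $1$ with probability at most $Ae^{-\xi n}$. The unit sphere of $\mathbb R^{2d\times2d}$ has a $\frac1n$-net of size at most $(3n)^{4d^2}=e^{o(n)}$. A union bound over this net proves the lemma. ∎

### B.2 Proof of Lemma 2

We evaluate the density of a Gaussian coupling on the sample. This gives a nonnegative matrix that nearly satisfies the constraints, and a linear correction then makes them exact.

Condition on $\mathcal F$. Write $M=W^\top M_0W$, and put $\theta=\delta/4$, $K=M_0/(1-2\theta)$ and $\tilde K=1\oplus K$. Then

$$\|K\|_F+\|K\|_{\rm op}\sqrt{2\log n}\le(1-2\theta)\sqrt{2L},\qquad\|K\|_{\rm op}\le1-2\theta .$$

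***Step 1: a truncated kernel.*** Consider a centered Gaussian pair with standard marginals and cross-covariance $K$. Let $p(g,g')$ be its density with respect to the product of the marginals. Below, $g,g'$ are independent standard Gaussians and $\mathbb E'$ integrates over $g'$. Under the weight $p(g,\cdot)$, the vector $g'$ has law $\mathcal N(K^\top g,I-K^\top K)$.

Call $g$ *good* if $\max(|Kg|,|K^\top g|)\le(1-\theta)\sqrt{2L}$. By Gaussian concentration, $g$ fails to be good with probability at most

$$2\exp\big(-\tfrac12(\sqrt{2\log n}+\theta\sqrt{2L})^2\big)\le n^{-1-\xi}.$$

Thus all $g_i$ are good w.h.p.

Let $s_k$ be the singular values of $K$. A Gaussian integral gives

$$\mathbb E'p^{1+\theta}\le\exp\Big(\tfrac{\theta(1+\theta)}2|K^\top g|^2\Big)\prod_k(1-s_k^2)^{-\theta/2}(1+\theta s_k^2)^{-1/2}.$$

In the logarithm of the product, the terms of order $s_k^2$ cancel. That logarithm is therefore at most $A\sum_ks_k^4\le A\|K\|_{\rm op}^2\|K\|_F^2=o(L)$. For good $g$ we obtain $\mathbb E'p^{1+\theta}\le e^{\theta(1-\theta)L+o(L)}$.

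Set $p_{\max}=e^{(1-\theta/2)L}$ and $\bar p=\min(p,p_{\max})$. For good $g$,

$$\mathbb E'(p-\bar p)\le p_{\max}^{-\theta}\,\mathbb E'p^{1+\theta}\le n^{-\xi},\qquad\text{and}\qquad p_{\max}/n\le n^{-\xi}/d.\tag{12}$$

Define the bias $e(g)=\mathbb E'[(p-\bar p)\tilde g']$, so that $\mathbb E'[\bar p\,\tilde g']=\tilde K^\top\tilde g-e(g)$. Cauchy-Schwarz in each direction gives

$$|e(g)|^2\le(2+|K^\top g|^2)\,\mathbb E'(p-\bar p).$$

Hence $|e(g)|\le n^{-\xi}$ for good $g$. Since $\mathbb E'(p-\bar p)\le1$ for every $g$, we also get $\mathbb E|e(g)|^2\le n^{-\xi}$.

Define $H_{ij}=\bar p(g_i,g_j)/n$ for $i\ne j$, and $H_{ii}=0$.

***Step 2: the rows of $H$.*** Let $r_i=\sum_kH_{ik}\tilde g_k-\tilde K^\top\tilde g_i$. For good $g$, a unit vector $v$ and an integer $m\ge2$,

$$\mathbb E'|\bar p\,\langle\tilde g',v\rangle|^m\le p_{\max}^{m-1}\,m!\,(A\sqrt{\log n})^m .$$

Condition on a good $g_i$. Bernstein's inequality and (12) give $|\langle r_i+e(g_i),v\rangle|\le n^{-\xi}/\sqrt d$ with probability at least $1-n^{-4}$.

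We apply this first to the coordinate vectors. Then, for $j\ne i$, we condition also on $g_j$, omit the term $k=j$, and take $v=\tilde g_j/|\tilde g_j|$. The omitted term contributes $H_{ij}|\tilde g_j|^2\le n^{-\xi}$ to $\langle r_i,\tilde g_j\rangle$. By independence, $|\langle e(g_i),\tilde g_j\rangle|\le A\sqrt{\log n}\,|e(g_i)|$ for all $i\neq j$, w.h.p. Altogether, w.h.p.,

$$\max_i|r_i|\le n^{-\xi},\qquad\max_{i\ne j}|\langle r_i,\tilde g_j\rangle|\le n^{-\xi}.\tag{13}$$

***Step 3: the compression of $H$.*** Let $S=\frac1n\tilde GH\tilde G^\top$ and $\bar S=\mathbb E[\bar p\,\tilde g\tilde g'^\top]$. Each entry of $S$ is, up to a factor $1-1/n$, a U-statistic with kernel $\bar p\,\tilde g^{(k)}\tilde g'^{(l)}$.

Both conditional means of this kernel have second moment at most $\mathbb E[p\,(\tilde g^{(k)}\tilde g'^{(l)})^2]\le3$. The kernel itself has second moment at most $3p_{\max}\le3n$. Each entry therefore has variance $O(1/n)$, and $\|S-\bar S\|_F=O(d/\sqrt n)$.

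Moreover, $\tilde K-\bar S=\mathbb E[\tilde g\,e(g)^\top]$ is deterministic, with Frobenius norm at most $n^{-\xi}$ by Bessel's inequality. Using independence of $g_i,g_j$ for this part and (5) for $S-\bar S$, we find

$$\|S\|_{\rm op}\le2,\qquad\max_{i\ne j}|\tilde g_i^\top(S-\tilde K)\tilde g_j|=O\big(n^{-\xi}\log n+\bar d\,d/\sqrt n\big)=o(1).\tag{14}$$

***Step 4: exact correction.*** Let $\tilde\Pi=J+\Pi$, the projector on the row space of $\tilde G$. By (5), $\tilde\Pi=\frac1n\tilde G^\top(I+D)\tilde G$ with $\|D\|_{\rm op}\le A\sqrt{\bar d/n}$. Hence

$$n(H\tilde\Pi)_{ij}=(\tilde K^\top\tilde g_i+r_i)^\top(I+D)\tilde g_j,\qquad n(\tilde\Pi H\tilde\Pi)_{ij}=\tilde g_i^\top(I+D)S(I+D)\tilde g_j .$$

The terms containing $D$ are $O(\bar d^{3/2}/\sqrt n)=o(1)$. Now use (6), (13), the analogue of (13) for columns, and (14). They show that each of the four matrices

$$J+W^\top KW,\qquad H\tilde\Pi,\qquad\tilde\Pi H,\qquad\tilde\Pi H\tilde\Pi$$

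has off-diagonal entries $\frac1n(\tilde g_i^\top\tilde K\tilde g_j+o(1))$ and diagonal entries $O(\bar d/n)$, uniformly. Define

$$P'=J+M+(1-2\theta)(I-\tilde\Pi)H(I-\tilde\Pi).$$

Then $P'u=P'^\top u=u$ and $P'\Pi=\Pi P'=M$ hold exactly. On expanding $P'$, the four matrices cancel to leading order, so for $i\ne j$

$$P'_{ij}=\frac{2\theta+o(1)}n+(1-2\theta)H_{ij}>0 .$$

Also $P'_{ii}=O(\bar d/n)=o(n^{-1/2})$. Thus $P=\varepsilon I+(1-\varepsilon)P'$ is bistochastic for $\varepsilon\ge n^{-1/2}$, and it has the required action on $\Pi$. ∎

## C Proofs of Section 3

*Proof of Proposition 1.* The function $f$ is a quadratic form. On $\mathcal D_n$ and on differences of its elements, it is bounded by $B=4(\|X^\top X\|_F+\|Y^\top Y\|_F)^2=O(n^2d)$. By convexity, the optimality gaps $\delta_k$ of the iterates satisfy

$$\delta_{k+1}\le\frac{k+1}{k+2}\,\delta_k+\frac B{(k+2)^2}.$$

Hence $(T+1)\delta_T\le B(1+\log(T+1))$. For $T\ge n^2$ this gives $\delta_T=O(d\log n)=o(\sqrt n)$. ∎

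*Proof of Proposition 2.* By (4) and (8), $\|\frac1nX\Delta_PY^\top\|_F=O(\sqrt{\log n})$ uniformly on $\mathcal D_n$. Also $\|\frac1nXY^\top-\rho\Sigma\|_{\rm op}=o(1)$. So, uniformly in $P$ and $Q$,

$$\mathcal E(P,Q)=\varepsilon_P\,\rho\operatorname{Tr}(Q\Sigma)+o(d).$$

Comparing $P_1$ with $I$ shows that $P_1$ moves only $o(n)$ points.

For fixed $\eta'\in(0,1)$, a union bound shows that w.h.p. all submatrices of $X$ or $Y$ with at most $\eta'n$ columns have squared operator norm at most $An\eta'\log(e/\eta')$. Hence $\|\frac1nXP_1Y^\top-\rho\Sigma\|_{\rm op}=o(1)$. The polar factor is Lipschitz in operator norm on matrices whose singular values are bounded above and below, so $\|Q_2-I\|_{\rm op}=o(1)$.

Since $d\gg\log n$, uniformly in $i,j$ we have $|x_i|^2+|y_j|^2=O(d)$ and

$$\langle Q_2x_i,y_j\rangle=\langle x_i,y_j\rangle+o(d)=\rho\operatorname{Tr}\Sigma\cdot\mathbf 1_{i=j}+o(d).$$

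So $P_2=I$. The last two steps apply again whenever $P_k=I$. ∎

## D Proof of Theorem 1

By passing to subsequences, we may assume that $\sigma$ is bounded below (Steps 1–4) or that $\sigma\to0$ (Step 5).

***Step 1: a feasible competitor.*** Define

$$s=\frac{\langle\operatorname{diag}w,\Gamma\rangle}{\|N\|_F^2},\qquad\Theta=U^\top(\operatorname{diag}w)V-sN,\qquad r=\frac{\sqrt{2L}}{\|\Theta\|_F}.$$

The matrix $\Theta$ is adapted, $\operatorname{Tr}\Theta=0$, and $\|\Theta\|_F^2=|w|^2+s^2\|N\|_F^2$. By (7) and Lemma 5, $s=m_2/(2\sigma^2)+o(1)$ and $r\asymp\sqrt{L/d}$. Using $1+2\rho^2=\rho^2(3+\sigma^2)$, we get

$$(rs)^{-2}=\frac{|w|^2/s^2+\|N\|_F^2}{2L}=(1+o(1))\frac{\sigma^2\vartheta d}L,\qquad\text{so}\qquad rs=(1+o(1))\varepsilon_n.\tag{15}$$

Let $w'_k=w_k\mathbf 1\{|w_k|\le(d/L)^{1/4}\}$. Lemma 5(ii) gives $|w-w'|^2=o(d)$. Fix $\delta\in(0,1)$ and set

$$\varepsilon'=(1-\delta)rs,\qquad c'=(1-\delta)r\,(w'+\rho s\mathbf 1).$$

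For the pair $(\operatorname{diag}c',\varepsilon')$, the matrix (9) is

$$M=\frac{(1-\delta)r}{1-\varepsilon'}\Big[U^\top\big(\operatorname{diag}w'+s(\rho I-\Gamma)\big)V-sN\Big].$$

It has $\|M\|_F=(1-\delta+o(1))\sqrt{2L}$ and $\|M\|_{\rm op}=O((L/d)^{1/4})=o(1)$. So the pair is feasible.

By Lemma 5, $\sum_kh_kc_k'^2=O(L)=o(\sqrt{dL})$ and $\rho\sum_kw_k=s\|N\|_F^2+o(d)$. Therefore

$$\Psi(c')=-4(1-\delta+o(1))\sqrt{2L}\,\|\Theta\|_F .$$

***Step 2: the compression of $P_0$.*** By (10) and Lemma 5(iii), $-4\langle w,c\rangle\le\Psi(c)\le\Psi(c')+O(1)$. Since $\operatorname{Tr}\Theta=0$, Lemma 4(ii) gives

$$\langle\Theta,\Pi\Delta\Pi\rangle=\langle\Theta,P_0\rangle=\langle w,c\rangle+o(\sqrt d).$$

As $\delta$ is arbitrary, $\langle\Theta,\Pi\Delta\Pi\rangle\ge(1-o(1))\sqrt{2L}\,\|\Theta\|_F$. On the other hand, $\|\Pi\Delta\Pi\|_F\le(1+o(1))\sqrt{2L}$ by Lemma 4(iii). Cauchy-Schwarz is thus nearly an equality, and

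$$\|\Pi\Delta\Pi-r\Theta\|_F=o(\sqrt L).\tag{16}$$

Take the inner product with $N$ and use Lemma 4(ii) and (15) to find $\varepsilon$. Then multiply by $U$ on the left and $V^\top$ on the right to find $C$. This gives

$$\varepsilon=rs+o(\sqrt{L/d})=(1+o(1))\varepsilon_n,\qquad\big\|C/r-\operatorname{diag}(w+\rho s\mathbf 1)\big\|_F^2=o(d).\tag{17}$$

***Step 3: the rows of $P_0$.*** Let $\zeta_i=\max_j|\Delta_{ij}|$, let $\operatorname{av}$ denote the average over $i\in[n]$, and put $t=\sqrt{2L}$. By (17), part (a) follows once we show $\sqrt d\,\operatorname{av}\zeta_i=o(t)$.

Write $\Theta/\|\Theta\|_F=W^\top\Theta_0W$ and $\Pi_Y=W^\top\Omega W$. Here $\Theta_0$ is traceless with unit Frobenius norm, $\Omega$ is a projector of rank $d$, and both are independent of $G$. Put $v_i=\Theta_0^\top g_i$ and $\mu_i=\sum_j\Delta_{ij}g_j$. From (16), (5), (6) and $\|(I-\Pi)\Delta\Pi_Y\|_F\le\|R'\|_F$, we get

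$$\operatorname{av}|v_i|^2=1+o(1),\qquad\operatorname{av}\langle v_i,\mu_i\rangle=t+o(t),\qquad\operatorname{av}|\Omega(\mu_i-tv_i)|^2=o(t^2).\tag{18}$$

Fix $\theta\in(0,1)$. For each $i$, let $k=k(i)$ attain $\zeta_i$, possibly with $k=i$. Define

$$\phi_i=\operatorname{sign}(\Delta_{ik})\frac{\Omega g_k}{|\Omega g_k|},\qquad\psi_i=v_i-\theta\phi_i,\qquad\bar\mu_i=\sum_{j\notin\{i,k\}}(P_0)_{ij}\,g_j,$$

with $\operatorname{sign}0=1$. We estimate $\operatorname{av}\langle\psi_i,\bar\mu_i\rangle$ in two ways.

*First estimate.* W.h.p., for all $i\ne j$,

$$|\Omega g_j|=(1+o(1))\sqrt d,\qquad|\langle\Omega g_j,g_i\rangle|\le A\sqrt{d\log n},\qquad|\langle v_i,g_j\rangle|\le A|v_i|\sqrt{\log n}.$$

Also $\mathbb E\langle v_i,g_i\rangle^2\le2$, and $\operatorname{av}\zeta_i^2=o(1)$ by Lemma 4(iii). Since $\mu_i-\bar\mu_i=\Delta_{ik}g_k+\mathbf 1_{k\ne i}\Delta_{ii}g_i$, it follows that

$$\operatorname{av}\langle v_i,\mu_i-\bar\mu_i\rangle=o(t),\qquad\langle\phi_i,\mu_i-\bar\mu_i\rangle=(1+o(1))\sqrt d\,\zeta_i .$$

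Together with (18), this gives

$$\operatorname{av}\langle\psi_i,\bar\mu_i\rangle=t-\theta t\operatorname{av}\langle\phi_i,v_i\rangle+(1+o(1))\,\theta\sqrt d\operatorname{av}\zeta_i+o(t).\tag{19}$$

*Second estimate.* There are $2n^2$ choices of $i$, $k$ and the sign. For each choice, the corresponding vector $\psi$ is independent of $(g_j)_{j\notin\{i,k\}}$. The quantity

$$\Big(\sum_{j\notin\{i,k\}}\big(\langle\psi/|\psi|,g_j\rangle-t\big)_+^2\Big)^{1/2}$$

is $1$-Lipschitz in these vectors, and has mean at most $\sqrt{d/t^3}$ by (11). So w.h.p. it is at most $\sqrt{d/t^3}+3\sqrt{\log n}=o(\sqrt d)$ for all choices at once.

The weights defining $\bar\mu_i$ are nonnegative and sum to at most $1$. Writing $\Delta_i$ for the $i$-th row of $\Delta$, we get

$$\langle\psi_i,\bar\mu_i\rangle\le|\psi_i|\big(t+o(\sqrt d)\,|\Delta_i|\big).$$

Now use $\operatorname{av}|\Delta_i|^2\le A\log n/d$ and $|\psi_i|\le\frac12(1+|\psi_i|^2)$. This yields

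$$\operatorname{av}\langle\psi_i,\bar\mu_i\rangle\le t-\theta t\operatorname{av}\langle\phi_i,v_i\rangle+\tfrac12\theta^2t+o(t).\tag{20}$$

Comparing (19) and (20) gives $\sqrt d\operatorname{av}\zeta_i\le\theta t/2+o(t)$. Since $\theta$ is arbitrary, (a) follows.

***Step 4: the alternating phase.*** By (17), Lemma 6 applies with

$$\omega_k=\lambda_k^2\alpha_k\beta_k+\rho m_2/(2\sigma^2).$$

We have $\operatorname{sign}\omega_k\ge\operatorname{sign}(\alpha_k\beta_k)$, and the latter has mean $\frac2\pi\arcsin\rho$. So $\operatorname{Tr}(Q_1\Sigma)\ge\frac2\pi\arcsin(\rho)\operatorname{Tr}\Sigma-o(d)$, and Proposition 2 gives (b).

***Step 5: vanishing noise.*** Now let $\sigma\to0$. Then $\vartheta\to1$, $\varepsilon_n\gg\sqrt{\log n/d}$, and by (7)

$$\frac{\varepsilon_n}{1-\varepsilon_n}\|N\|_F=(1+o(1))\sqrt{2L}.$$

Lemma 4(ii) and (iii) give $\varepsilon\|N\|_F\le(1-\varepsilon+o(1))\sqrt{2L}$. Hence $\varepsilon\le(1+o(1))\varepsilon_n$. Lemmas 4(i) and 5(i) then give $\|C-\varepsilon I\|_F=o(\varepsilon_n\sqrt d)$.

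For the lower bound on $\varepsilon$, fix $\delta\in(0,1)$ and let $\varepsilon'=(1-\delta)\varepsilon_n$. The pair $(\varepsilon'\rho I,\varepsilon')$ has $M=\frac{\varepsilon'}{1-\varepsilon'}(U^\top(\rho I-\Gamma)V-N)$. The prefactor is at most $1/\delta$ and at most $(1-\delta)\varepsilon_n/(1-\varepsilon_n)$. Thus $\|M\|_{\rm op}=o(1)$ and $\|M\|_F\le(1-\delta+o(1))\sqrt{2L}$, and the pair is feasible.

By Lemma 5(ii), uniformly for $x\in[0,1]$,

$$\Psi(x\mathbf 1)=-2m_2d\,(2x-x^2)+o(xd),\qquad|\nabla\Psi(x\mathbf 1)|=O(\sqrt d).$$

Convexity gives $\Psi(c)\ge\Psi(\varepsilon\mathbf 1)-o(\varepsilon_nd)$. Apply (10) and Lemma 5(iii), and let $\delta\to0$. We obtain

$$2\varepsilon-\varepsilon^2\ge2\varepsilon_n-\varepsilon_n^2-o(\varepsilon_n).$$

Therefore $\varepsilon=(1+o(1))\varepsilon_n$. Part (a) follows because $\operatorname{av}\zeta_i\le A\sqrt{\log n/d}=o(\varepsilon_n)$ by Lemma 4(iii). Part (b) follows from Lemma 6, with $r=\varepsilon_n$ and $\omega=\mathbf 1$, and Proposition 2. ∎

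## E Proof of Theorem 2

***Step 1: the relaxed solution.*** Here $\sqrt d=o(\sqrt L)$ and $L\sim\log n$. So the pair $((1-\delta)D,n^{-1/2})$ is feasible for every fixed $\delta\in(0,1)$ and every $\mathcal F$-measurable $D$ with $\|D\|_{\rm op}\le1$.

The minimizer of $\Psi$ is $c^*_k=2w_k/h_k\in[-1,1]$, and $\Psi(c)-\Psi(c^*)=\sum_kh_k(c_k-c_k^*)^2$. Take $D=\operatorname{diag}c^*$ in (10), use Lemma 5(iii), and let $\delta\to0$. This gives

$$\sum_kh_k(c_k-c_k^*)^2+\|C^o\|_F^2=o(d).$$

By Lemma 5, whenever $\eta_n\to0$, only $o(d)$ indices have $h_k\le\eta_n$ or $|c_k^*|\le\eta_n$. Since $|c_k-c_k^*|\le2$, we get $\|C-\operatorname{diag}c^*\|_F^2=o(d)$. The signs of $c_k^*$ and $\alpha_k\beta_k$ agree for all but $o(d)$ indices. Lemma 6 therefore gives

$$\|Q_1-S\|_F^2=o(d),\qquad S=\operatorname{diag}(\operatorname{sign}\alpha_k\beta_k).$$

***Step 2: the later iterates.*** Taking $D=S$ and using (8) yields $P\in\mathcal D_n$ with $\mathcal E(P,Q_1)=(1-\delta)\operatorname{Tr}\Sigma+o(d)$. By Birkhoff's theorem, $\mathcal E(P_1,Q_1)\ge\operatorname{Tr}\Sigma-o(d)$. For permutation matrices,

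$$\tfrac1n\|QXP-Y\|_F^2=2\operatorname{Tr}\Sigma-2\mathcal E(P,Q)+o(d).$$

Since (3) never decreases $\mathcal E$, both $\|Q_kXP_k-Y\|_F^2$ and $\|Q_{k+1}XP_k-Y\|_F^2$ are $o(nd)$ for $k\ge1$. The smallest singular value of $X$ is of order $\sqrt n$, so $\|Q_{k+1}-Q_k\|_F^2=o(d)$.

For fixed $k$ it follows that $\|Q_k-S\|_F^2=o(d)$ and $\|XP_k-SY\|_F^2=o(nd)$. Hence

$$\ell^2(Q_k,I)=2d-2\operatorname{Tr}S+o(d),\qquad c^2(P_k,I)=2\operatorname{Tr}\Sigma-2\rho\operatorname{Tr}(S\Sigma)+o(d).$$

The $S_{kk}$ are i.i.d. with mean $\frac2\pi\arcsin\rho=1-\frac2\pi\arctan\sigma$, which proves the theorem. ∎

## F Proof of Theorem 3

Part (b) is immediate. Lemma 4(ii) and (4) give $\varepsilon\|N\|_F\le3\sqrt{\log n}+o(1)$, and $\|N\|_F\asymp\sigma\sqrt d$.

For (a), put $m=\min(d,\log n)$ and $O=E^\top E'$. We show that $\|C-O\|_F^2=o(d)$. By passing to subsequences, we may assume $d\gg\log n$ or $d=O(\log n)$.

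***Step 1: the optimal value is small.*** A second-moment computation gives

$$\Phi(O)=2\big|\hat\Sigma_X^{1/2}Xu-\hat\Sigma_Y^{1/2}Yu\big|^2+n\|\hat\Sigma_X-\hat\Sigma_Y\|_F^2=O(\sigma^2d^2)=o(d/m).$$

By (7), $\|O-\Gamma\|_F+\|N\|_F=O(\sigma\sqrt d+d/\sqrt n)$. Choose a deterministic $\eta_n$ with $\sigma\sqrt d+d/\sqrt n\ll\eta_n\ll m^{-1/2}$. The pair $((1-\eta_n)O,1-\eta_n)$ has $\|M\|_F=o(1)$, so it is feasible. Since $\sqrt\Phi$ is convex, (10) gives

$$\Phi(C)\le\big(\sqrt{\Phi(O)}+\eta_n\sqrt{\Phi(0)}\big)^2+n^{-1/2}=o(d/m).\tag{21}$$

***Step 2: eigenvalue spacings.*** Let $\tau_k=\sqrt{n/d}\,(\hat\lambda_k-1)$, and define $\tau'_k$ likewise. We use two published facts.

- A $d\times d$ Wishart matrix with $n'\gg d^3$ degrees of freedom is within $o(1)$ in total variation of $n'I+\sqrt{n'd}\,\mathsf G$. Here $\mathsf G$ is a GOE matrix with off-diagonal variance $1/d$ [Jiang and Li, 2015; Bubeck et al., 2016].
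- The number $\mathsf n$ of eigenvalues of $\mathsf G$ in any interval of length $\omega$ satisfies $\mathbb E[\mathsf n(\mathsf n-1)]\le A(d\omega)^2$ [Aizenman et al., 2017].

Also $\|\mathsf G\|_{\rm op}=O(1)$. Cover a bounded interval by overlapping intervals of length $2\omega$. After discarding an event of arbitrarily small probability, we obtain for all $\omega>0$

$$\mathbb E\,\#\{(k,l):k\ne l,\ |\tau_k-\tau_l|\le\omega\}\le Ad^2\omega.\tag{22}$$

The same holds for $\tau'$. Given $\hat\Sigma_X$, the $a_k$ are independent $\mathcal N(0,\hat\lambda_k)$ variables, and similarly for $b$.

***Step 3: the case $d\gg\log n$.*** Put $K=C-\varepsilon O$. Lemma 4(i) and Step 1 give

$$\|K\|_F^2=O(\log n),\qquad\sum_{k,l}(\tau_k-\tau'_l)^2K_{kl}^2=o(1/\log n),\qquad a^\top Kb=(1-\varepsilon)d+o(d).$$

Fix $\eta>0$ and let $\omega=\eta/\log n$, so that $\omega\gg1/d$. Let $\mathsf a_j$ be the sum of $a_k^2$ over $\tau_k\in[j\omega,(j+1)\omega)$, and define $\mathsf b_j$ likewise. By (22), $\sum_j\mathsf a_j^2$ and $\sum_j\mathsf b_j^2$ are $O(d^2\omega)$. Young's convolution inequality then gives

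$$\sum_{k,l}\frac{a_k^2b_l^2}{(\tau_k-\tau_l')^2+\omega^2}\le\frac A{\omega^2}\sum_{j,j'}\frac{\mathsf a_j\mathsf b_{j'}}{1+(j-j')^2}=O(d^2/\omega).$$

By Cauchy-Schwarz,

$$(a^\top Kb)^2\le O(d^2/\omega)\,\big[o(1/\log n)+\omega^2O(\log n)\big]=d^2\big(O(\eta)+o(1)\big).$$

As $\eta$ is arbitrary, $\varepsilon=1-o(1)$. This is the claim on $\operatorname{ov}(P_0,P^\star)$, and it gives $\|C-O\|_F^2=o(d)$.

***Step 4: the case $d=O(\log n)$.*** Now $\Phi(C)+\Phi(O)=o(1)$. Put $K=CO^\top-I$. The identities

$$Ka=C(O^\top a-b)+(Cb-a),\qquad\Lambda K-K\Lambda=(\Lambda C-C\Lambda')O^\top+C(\Lambda'O^\top-O^\top\Lambda)$$

give $|Ka|=o(1)$ and $\sum_ke_k=o(d)$, where $e_k=\sum_ld^2(\tau_k-\tau_l)^2K_{kl}^2$. Let

$$s_k=\sum_{l\ne k}\frac{1+a_l^2}{d^2(\tau_k-\tau_l)^2}.$$

For a uniformly chosen $k$, (22) shows that another eigenvalue lies within $\eta/d$ of $\tau_k$ with probability at most $A\eta$. Summing (22) over dyadic scales shows that the remaining terms of $s_k$ have total mean at most $A/\eta$. Hence $s_k+a_k^{-2}=O(1)$ outside an arbitrarily small fraction of indices.

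Both $\sum_{l\ne k}K_{kl}^2$ and $(\sum_{l\ne k}K_{kl}a_l)^2$ are at most $s_ke_k$. Therefore

$$\sum_lK_{kl}^2\le s_ke_k+2a_k^{-2}\big((Ka)_k^2+s_ke_k\big).$$

The exceptional rows have norm at most $2$. Summing over $k$ gives $\|C-O\|_F^2=\|K\|_F^2=o(d)$.

***Step 5: conclusion.*** In both cases, (8) gives $\mathcal E(P_0,Q)=\operatorname{Tr}Q+o(d)$ uniformly in $Q$. Hence $\ell^2(Q_1,I)=o(d)$. By optimality of $P_1$,

$$\|XP_1-X\|_F\le\|Q_1XP_1-Y\|_F+\|Q_1X-Y\|_F\le2\|Q_1X-Y\|_F=o(\sqrt{nd}).$$

So $c^2(P_1,I)=o(d)$. When $d\gg\log n$, Proposition 2 gives exact recovery. ∎
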